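\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Em}{E^{\mathrm m}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Basis-Free Tensor Network Moral Graph Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which edges of a moral graph can be guaranteed by an estimator that is invariant under an orthogonal change of basis at each variable. This class contains the fully connected tensor network (FCTN) objective of Troyano Olivas et al., with any bond dimension and any bond penalty, and with or without Tucker constraints or weight decay. We prove that, under faithfulness and positivity, an edge can be guaranteed without false positives \textbf{if and only if} it lies in no family (a child together with its parents) of three or more variables. In particular, no edge created by moralization can be guaranteed. The obstruction is a single orbit of the local orthogonal group into which Bayesian networks on a given skeleton lift faithfully, whatever their orientation. The lifts preserve edge strengths to any prescribed accuracy, and for bounded degree their alphabets do not grow with the number of variables. If one observed variable is a parent of all the others, a single orbit realizes every DAG on those others. An explicit quadratic statistic gives the matching positive result.
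\end{abstract}

\section{Introduction}
\label{sec:intro}

The moral graph of a Bayesian network records which pairs of variables remain dependent when all other variables are observed. It consists of the skeleton of the network and the edges that join co-parents. A discrete distribution is also a tensor, so one may hope to read its moral graph from the bonds of an economical tensor network.

Earlier work bears on this hope from two sides. \emph{Tensor network methods} build on the correspondence between networks and graphical models \cite{robeva,miller} and select a topology by penalizing the bonds of an FCTN \cite{zheng}. Troyano Olivas et al.\ \cite{troyano} state that, with a nuclear-norm penalty, all zero-error optima have exactly the moral bonds. Besides faithfulness and positivity, they assume that the architecture permits no ``implicit rerouting'', and they suggest small bond dimensions or Tucker constraints as ways to secure this. \emph{Non-identifiability results} show that unknown noise on individual variables can confuse a path with a triangle \cite{bresler}, or a leaf of a tree with its neighbor \cite{katiyar}. Such noise changes squared errors and tensor norms, so these results leave open whether a well-chosen architecture or regularizer succeeds.

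We show that none does, unless it refers to the particular basis in which the states of a variable are listed. We call two distributions \emph{twins} if they differ by an orthogonal map at each variable. Twins pose isometric optimization problems with identical optimal bonds, and we construct faithful twins with very different moral graphs.

The construction has three ingredients:
\begin{itemize}
\item Splitting a state into substates changes its Euclidean weight and leaves all conditional independences intact. Probability and Euclidean weight can therefore be assigned separately (Lemma~\ref{lem:split}).
\item Any conditional probability table can be completed by extra states so that, after reweighting, it acts on its inputs as an isometry. The extra states can have arbitrarily small probability (Lemma~\ref{lem:dilate}).
\item A Hadamard transform turns a noisy parity of three registers into a fork. This lets an arrow disappear under a change of basis (Lemma~\ref{lem:dual}).
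\end{itemize}

These combine into a common-orbit theorem (Theorem~\ref{th:orbit}), from which we obtain our main result, an exact description of the edges that can be guaranteed (Theorem~\ref{th:exact}). The failure is also large in quantitative terms. On a known $\Delta$-regular skeleton of girth at least five, every estimator in the class makes, on some faithful input, at least $\frac{\Delta-1}{\Delta+2}$ times as many errors as the estimator that returns the empty graph (Theorem~\ref{th:errors}).

Sections~\ref{sec:problem}--\ref{sec:objective} set up the problem and identify the objectives covered. Section~\ref{sec:lemmas} proves the three lemmas and Section~\ref{sec:orbit} builds the orbit. Sections~\ref{sec:exact} and~\ref{sec:approx} treat exact and approximate recovery, and Section~\ref{sec:binary} gives closed-form binary examples. Sections~\ref{sec:discussion} and~\ref{sec:conclusions} discuss scope and open questions. Appendix~\ref{app:faithful} verifies that the binary examples are faithful.

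\section{Problem Statement}
\label{sec:problem}

Let $V_1,\dots,V_m$ be finite random variables, each with at least two states, indexed by the \emph{sites} $[m]=\{1,\dots,m\}$. Their joint distribution $p$ is known exactly, is strictly positive, and is faithful to an unknown DAG $G$. We ask which edges of the moral graph of $G$ can be recovered by a procedure that sees $p$ as a tensor over Euclidean spaces with no preferred orthonormal bases. There is no sampling error and no limit on computation.

\section{Definitions}
\label{sec:defs}

\subsection{Families, Moral Edges, and Faithfulness}

The \emph{family} of a site $c$ is $\{c\}\cup\pa(c)$. The set $\Em(G)$ of \emph{moral edges} consists of the pairs that lie in a common family.

\begin{definition}[Bare Edge]
A moral edge is \textbf{bare} if no family with three or more members contains it. Equivalently, it is an arrow $i\to j$ such that $\pa(j)=\{i\}$ and $i,j$ have no common child.
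\end{definition}

A distribution is \emph{faithful} to $G$ if its conditional independences are exactly the d-separations of $G$. It is \emph{admissible} if it is positive and faithful to some DAG. We use Meek's theorem \cite{meek}: for any DAG and any finite state spaces of size at least two, Lebesgue-almost every choice of conditional probability tables gives a faithful distribution.

Write $I^p_{ij}$ for the conditional mutual information of $V_i$ and $V_j$ given all other variables. If $p$ is faithful to $G$, then $I^p_{ij}>0$ exactly on $\Em(G)$. We write $\delta_{\min}(p)$ for the least of these positive values.

\subsection{Twins and Basis-Free Estimators}

\begin{definition}[Twins]
Distributions $p,p'$ on the same state spaces are \textbf{twins} if $p'=(O_1\otimes\dots\otimes O_m)p$ for real orthogonal matrices $O_i$. An \textbf{orbit} is an equivalence class of tensors under such maps.
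\end{definition}

An \emph{estimator} assigns to each distribution a possibly random graph on $[m]$. It is \emph{basis-free} if its output has the same law on twins. It is \emph{sound} if, on every admissible input, it almost surely reports only moral edges.

\subsection{Lifts}

\begin{definition}[Lift]
Let $p$ be an admissible distribution on $[d]^m$. A positive distribution $q$ on $[D]^m$ is a \textbf{$\gamma$-lift} of $p$ if:
\begin{enumerate}
\item $q$ has exactly the same conditional independences as $p$;
\item some maps $[D]\to[d]$, one for each site, carry $q$ to $p$;
\item $|I^q_{ij}-I^p_{ij}|\le\gamma$ for all $i\ne j$.
\end{enumerate}
\end{definition}

Thus a lift is a finer description of the same system, with the same DAG and nearly the same edge strengths.

\section{Objective Functions}
\label{sec:objective}

An FCTN has a local tensor $N^{[i]}$ at each site, with one physical index and one bond index for every other site, and a bond matrix $B_{ij}$ for every pair. Let $\theta$ collect the parameters and let $TN(\theta)$ be the contraction. Consider
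\begin{equation}
\label{eq:objective}
\mathcal J_p(\theta)=\|p-TN(\theta)\|_2^2+\Phi(\text{bond parameters})+\sum_i R_i(N^{[i]}).
\end{equation}
Here $\Phi$ is arbitrary, and $R_i$ is invariant under orthogonal maps of the physical index. Both take values in $[0,\infty]$, so they can encode constraints.

The objective of \cite{troyano} has $R_i=0$ and $B_{ij}=J+C_{ij}$, where $J$ is the $r\times r$ all-ones matrix. The correction is $C_{ij}=U_{ij}V_{ij}^\top$ with $r\times K$ factors, and $\Phi=\frac\beta2\sum(\|U_{ij}\|_F^2+\|V_{ij}\|_F^2)$ with $\beta>0$. Its output is the \emph{effective graph} $\{\{i,j\}:C_{ij}\ne0\}$. The form \eqref{eq:objective} also covers penalties on bond ranks, bounds on the Tucker ranks of local tensors, Frobenius weight decay, and the SVDinsTN objective \cite{zheng}.

\begin{lemma}[Twins Have the Same Optimal Bonds]
\label{lem:invariance}
If $p,p'$ are twins, there is an orthogonal map $\theta\mapsto\theta'$ of the parameter space that fixes all bond parameters, preserves the reconstruction error, and satisfies $\mathcal J_{p'}(\theta')=\mathcal J_p(\theta)$.
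\end{lemma}

\begin{proof}
Apply $O_i$ to the physical index of $N^{[i]}$. Then $p'-TN(\theta')=(\bigotimes_iO_i)(p-TN(\theta))$, and the penalties are unchanged.
\end{proof}

Hence any rule that chooses a graph from the optimal bond matrices of \eqref{eq:objective} is basis-free. The same holds for local minima and approximate minima. The next observation explains why we allow the terms $R_i$.

\begin{proposition}[Unconstrained Local Tensors]
\label{prop:collapse}
If the local tensors are unconstrained, every minimizer of the objective of \cite{troyano} has empty effective graph. A minimizer with zero error therefore exists only if $p$ is a product distribution.
\end{proposition}

\begin{proof}
Let $k=\min(K,r-1)$, and let $Q$ be an $r\times k$ matrix with orthonormal columns orthogonal to $\one$. For $t>0$ the matrix $B_t=J+tQQ^\top$ has rank $\min(K+1,r)\ge\operatorname{rank}B_{ij}$. So $B_{ij}=XB_tY$ for some square matrices $X,Y$, which can be absorbed into the local tensors. The contraction is unchanged, and with factors $\sqrt t\,Q$ (padded by zeros) each bond costs $\beta tk$. Letting $t\to0$ shows that the infimum of the objective equals the infimum of the error alone. A minimizer thus has zero penalty, so all its bonds equal $J$ and its contraction is a product.
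\end{proof}

Some restriction on the local tensors is therefore needed. The rest of the paper shows that no restriction of the form \eqref{eq:objective} suffices.

\section{Theoretical Framework}
\label{sec:lemmas}

An \emph{isometry} is a matrix $F$ with $F^\top F=I$. A \emph{stochastic} matrix is nonnegative with columns summing to one. \emph{Positive} always means entrywise positive.

\subsection{Splitting States}

A \emph{splitting} of a distribution replaces each state of each site by a block of new states. Given its old state, a site picks a member of the corresponding block from a fixed positive law, using private randomness. The entropy of a set of sites then grows by a sum of single-site terms, and these cancel in every conditional mutual information. So splitting preserves positivity, all conditional mutual informations, and faithfulness.

\begin{lemma}[Splitting Absorbs Diagonal Weights]
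\label{lem:split}
Fix a real tensor $\Psi$ of order $m$, numbers $0<a\le a'$, and integers $N$ and $D\ge N\lceil4(a'/a)^2\rceil$. Consider the distributions, with at most $N$ states per site, of the form
\[
\tilde q=\Bigl(\bigotimes_c\Lambda_cF_c\Bigr)\Psi,
\]
where each $F_c$ is an isometry and each $\Lambda_c$ is diagonal with diagonal entries in $[a,a']$. One orbit in $(\R^D)^{\otimes m}$ contains a splitting of every such distribution.
\end{lemma}

\begin{proof}
At site $c$, partition $[D]$ into one block for each state, with every block of size at least $4(a'/a)^2$. The Euclidean norm of a positive probability vector of length $n$ takes every value in $[n^{-1/2},1)$. On the block of state $y$ we can therefore choose one of norm $a/(2\Lambda_c(y))\in[a/(2a'),1/2]$. Let $Q_c$ be the matrix with these vectors as columns. The columns have disjoint supports, so $(2/a)Q_c\Lambda_c$ is an isometry. The splitting is
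\[
\Bigl(\bigotimes_cQ_c\Bigr)\tilde q=(a/2)^m\Bigl(\bigotimes_c\hat F_c\Bigr)\Psi,
\qquad \hat F_c=(2/a)Q_c\Lambda_cF_c .
\]
Each $\hat F_c$ is an isometry into $\R^D$, and two isometries from the same space into $\R^D$ differ by an orthogonal map of $\R^D$.
\end{proof}

\subsection{Completing a Table}

The next lemma is the dilation of a contraction \cite{halmos}, arranged so that positivity and normalization survive.

\begin{lemma}[Positive Dilation]
\label{lem:dilate}
Let $S$ be a positive invertible $n\times n$ matrix such that $\one^\top S^{-1}$ is positive. For every stochastic $d\times n$ matrix $A$ there are a positive stochastic $n\times n$ matrix $A'$, an isometry $F$, and a diagonal matrix $\Lambda$ with
\[
\begin{pmatrix}A\\A'\end{pmatrix}=\Lambda FS .
\]
The diagonal entries of $\Lambda$ lie in a compact subset of $(0,\infty)$ that depends only on $S$ and $d$, and $A'$ is a real-analytic function of $A$.
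\end{lemma}

\begin{proof}
Put $M=AS^{-1}$. For small $\eta>0$ let
\[
F=\begin{pmatrix}\eta M\\(I-\eta^2M^\top M)^{1/2}\end{pmatrix},
\qquad Y=(I-\eta^2M^\top M)^{1/2}S,
\qquad u^\top=\one^\top Y^{-1}.
\]
Then $F$ is an isometry, and $FS$ has the blocks $\eta A$ and $Y$. As $\eta\to0$ we have $Y\to S$ and $u^\top\to\one^\top S^{-1}$, uniformly over the compact set of stochastic $A$. Fix one $\eta$ for which $\|\eta M\|<1$ and both $Y$ and $u$ are positive for all $A$. Take $A'=\operatorname{diag}(u)Y$ and $\Lambda=\operatorname{diag}(\eta^{-1}\one_d,u)$. Then $\one^\top A'=u^\top Y=\one^\top$. The bounds on $\Lambda$ follow from compactness, and analyticity follows from the formulas.
\end{proof}

\subsection{Parities and Forks}

Let $\B=\{0,1\}^b$, with bitwise addition $\oplus$ and Hamming weight $|\cdot|$. Define
\[
\rho(x)=(3/4)^{b-|x|}(1/4)^{|x|},\qquad h(x)=2^{b-|x|},\qquad W(x,x')=2^{-b/2}(-1)^{x\cdot x'} .
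\]
The Hadamard matrix $W$ is orthogonal. The following identity is an instance of Fourier duality for factor graphs \cite{mao,forney}, with weights chosen to make both sides positive.

\begin{lemma}[Parity--Fork Duality]
\label{lem:dual}
Let $\omega(w,x,z)=h(x)h(z)\rho(w\oplus x\oplus z)$. Then
\[
(W^{\otimes3}\omega)(w,x,z)=2^{3b/2}\,h(w)\,\rho(w\oplus x)\,\rho(w\oplus z).
\]
\end{lemma}

\begin{proof}
Both sides factor over bits, so let $b=1$. We have $\rho(u)=\frac12\sum_{v\in\{0,1\}}2^{-v}(-1)^{uv}$ and $\sum_xh(x)(-1)^{xu}=4\rho(u)$. Insert the first formula into $\omega$ and transform. The sum over the first argument forces $v=w$ and contributes a factor $2$. The result is $2^{-3/2}\,2^{-w}\cdot16\,\rho(w\oplus x)\rho(w\oplus z)$, and $2^{-w}=h(w)/2$.
\end{proof}

\section{A Common Orbit}
\label{sec:orbit}

\subsection{Designs}

A \emph{design} $(H,\mathcal T)$ consists of an undirected graph $H$ on $[m]$ and a set $\mathcal T$ of triples $(k;i,j)$ of distinct sites, where $i$ and $j$ may be interchanged. Its \emph{load} is the largest total number of edges and triples that contain one site.

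\begin{definition}[Fitting a Design]
A DAG $G$ \textbf{fits} $(H,\mathcal T)$ if its skeleton contains $H$ and its arrows can be given pairwise distinct \emph{carriers} as follows. An arrow along an edge of $H$ is carried by that edge, and every other arrow is carried by a triple. Each triple $(k;i,j)\in\mathcal T$ must have one of three types:
\begin{itemize}
\item[(F)] $k\to i$ and $k\to j$ are arrows, and the triple carries one of them or nothing;
\item[(P)] the triple carries $i\to j$, and $k\in\pa(j)$;
\item[(P$'$)] the triple carries $i\to j$, $\pa(j)=\{i\}$, and $i,j\in\pa(k)$.
\end{itemize}
\end{definition}

\subsection{The Construction}

\begin{theorem}[Common Orbit]
\label{th:orbit}
For all $d\ge2$, $\ell\ge1$ and $\mu,\gamma>0$ there is an integer $D=D(d,\ell,\mu,\gamma)$ with the following property. Let $(H,\mathcal T)$ be a design of load at most $\ell$ on any number $m$ of sites. Then a \textbf{single} orbit in $(\R^D)^{\otimes m}$ contains a $\gamma$-lift of every distribution on $[d]^m$ that is faithful to a DAG fitting the design and has all table entries at least $\mu$.
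\end{theorem}

\begin{proof}
\textbf{The reference tensor.}
Let $b=\lceil\log_2d\rceil$ and identify $[d]$ with a subset of $\B$. A \emph{register} is an index with values in $\B$. Give each edge of $H$ registers $x,z$ at its two ends and the factor $\rho(x\oplus z)$. Give each triple $(k;i,j)$ registers $w$ at $k$, $x$ at $i$ and $z$ at $j$, and the factor $\omega(w,x,z)$. Let $\Psi$ be the product of all these factors, with the registers at each site grouped into one index. Both kinds of factor are symmetric in $x,z$, so $\Psi$ depends only on the design and on $d$.

Now fix $G$, its carriers, and $p$. Apply $W$ to the three registers of each triple of type (F), and name the registers as follows.
\begin{itemize}
\item On an edge of $H$, the register at the tail is a \emph{message} and the one at the head is a \emph{receiver}. The \emph{input} of the receiver is the message.
\item In type (F), $w$ is a message, and $x,z$ are receivers, both with input $w$.
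\item In types (P) and (P$'$), $x$ is a message, $w$ is a \emph{key}, and $z$ is a receiver with input $x\oplus w$.
\end{itemize}
Let $z_c$ list the receivers at $c$ and let $\xi_c$ list their inputs. By Lemma~\ref{lem:dual}, the rotated tensor is
\begin{equation}
\label{eq:rotated}
\prod_c g_c\,S_c(z_c,\xi_c).
\end{equation}
Here $g_c$ is a positive function of the messages at $c$, and $S_c$ is a Kronecker product of matrices $\rho(z\oplus\xi)$ and $h(z)\rho(z\oplus\xi)$. An empty product is the $1\times1$ identity. The matrix $\rho(z\oplus\xi)$ is invertible and doubly stochastic, so $S_c$ satisfies the hypotheses of Lemma~\ref{lem:dilate}. Given $d$ and $\ell$, there are finitely many possibilities for $g_c$ and $S_c$.

\smallskip
\textbf{The tables.}
Let $0\le t<1/2$, and let $\nu$ be the law of $b$ independent bits, each equal to $1$ with probability $t$. Every site will have a \emph{label} $s_c\in[d]$. Each of its messages will be $s_c$ plus independent $\nu$-noise, and each key will be an independent sample of $\nu$. For an arrow $l\to c$, the receiver at $c$ of its carrier then has input $s_l$ plus noise of law $\nu$ or $\nu*\nu$. Let $L_c$ be the resulting channel on $\B^{\pa(c)}$, from parent labels to these carrier inputs. It is doubly stochastic and invertible, and it is the identity at $t=0$.

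Let $P_c$ be the table of $p$ at $c$, extended to all of $\B^{\pa(c)}$ by uniform columns. Let $e_1\in\R^d$ be the first basis vector, and put
\begin{equation}
\label{eq:A}
A_c=(1-t)^{-1}(P_c-te_1\one^\top)L_c^{-1},
\qquad\text{so that}\qquad
\bigl((1-t)A_c+te_1\one^\top\bigr)L_c=P_c .
\end{equation}
The columns of $A_c$ sum to one. Distinct arrows have distinct carriers, so $G$ has degree at most $\ell$. Hence there is $t_0\in(0,1/2)$, depending only on $d,\ell,\mu$, such that $A_c$ is positive for $0\le t\le t_0$.

Regard $A_c$ as a matrix with columns indexed by all of $\xi_c$, ignoring the non-carrier inputs. Lemma~\ref{lem:dilate}, applied to $S_c$ and $A_c$, supplies $A_c'$. Define the stochastic matrix
\[
K_c=\begin{pmatrix}(1-t)A_c\\tA_c'\end{pmatrix},
\]
and call its row index $y_c$. The label is $s_c=y_c$ in the upper block and $s_c=1$ in the lower block. The state $T_c$ of site $c$ consists of $y_c$ together with the messages and keys at $c$. There are at most $N=(d+1)2^{b\ell}$ such states. Set
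\begin{equation}
\label{eq:qt}
\tilde q_t(T)=\prod_c\Bigl[K_c(y_c\mid\xi_c)
\prod_{\text{messages }x\text{ at }c}\nu(x\oplus s_c)
\prod_{\text{keys }w\text{ at }c}\nu(w)\Bigr].
\end{equation}
This is the law obtained by first drawing all keys and message noises and then drawing the $y_c$ in a topological order. It is positive for $0<t\le t_0$.

\smallskip
\textbf{Factorization over $G$.}
Let $t>0$. If no triple has type (P$'$), then $\xi_c$ is a function of $T_{\pa(c)}$, and each bracket in \eqref{eq:qt} is a conditional law of $T_c$ given $T_{\pa(c)}$.

Now consider a triple $(k;i,j)$ of type (P$'$), with key $w$. The only arrow into $j$ is $i\to j$, so $\xi_j$ is a function of $T_i$ and $w$. The key occurs only in the two factors on the left of Bayes' rule
\[
\nu(w)\,K_j(y_j\mid T_i,w)=\bar K_j(y_j\mid T_i)\,\bar\nu(w\mid T_i,y_j).
\]
Use $\bar K_j$ in the bracket of $j$ and $\bar\nu$ in the bracket of $k$, which is allowed because $i,j\in\pa(k)$. Distinct triples of this type have distinct sites $j$, so these replacements do not interfere. Thus $\tilde q_t$ factorizes over $G$.

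\smallskip
\textbf{The labels have law $p$.}
Condition on all keys and message noises. Given the earlier draws, $s_c$ is distributed as the column of $(1-t)A_c+te_1\one^\top$ selected by its carrier inputs. These inputs depend on the earlier draws only through the parent labels. Different arrows use disjoint sets of keys and noises, because their carriers are distinct. Averaging over keys and noises and using \eqref{eq:A} gives the law $\prod_cP_c(s_c\mid s_{\pa(c)})=p(s)$.

\smallskip
\textbf{Edge strengths.}
Let $\iota_c(s)$ be the state in which $y_c=s$ lies in the upper block, all messages equal $s$, and all keys are zero. The map $\iota_c$ is injective, and $\Pr[T_c\ne\iota_c(s_c)]\le(1+b\ell)t$.

For a distribution that factorizes over $G$, the conditional law of sites $i,j$ given all the others depends only on their moral neighbors. There are at most $2\ell^2$ of these. So $I_{ij}$ is a fixed continuous function of the marginal on at most $2\ell^2+2$ sites, each with at most $N$ states. On these sites, the laws of $T$ and $\iota(s)$ are within total variation distance $(2\ell^2+2)(1+b\ell)t$. By uniform continuity we can decrease $t_0$, in terms of $d,\ell,\gamma$ only, so that $|I^{\tilde q_t}_{ij}-I^p_{ij}|\le\gamma$ for $0<t\le t_0$.

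\smallskip
\textbf{Faithfulness.}
The entries of $\tilde q_t$ are real-analytic in $t$ on a neighborhood of $[0,t_0]$. At $t=0$ we have $T=\iota(s)$ almost surely, so $\tilde q_0$ has the same conditional independences as $p$. A conditional independence is a system of polynomial equations in the entries of a distribution. For each d-connection of $G$, one of these equations fails at $t=0$, and hence holds for only finitely many $t\in[0,t_0]$. There are finitely many d-connections, so we can choose $t\in[t_0/2,t_0]$ for which $\tilde q_t$ is faithful to $G$.

\smallskip
\textbf{The orbit.}
In \eqref{eq:rotated}, apply the isometry of Lemma~\ref{lem:dilate} to the receivers at each site. This does not affect $g_c$, which involves only messages. The result differs from \eqref{eq:qt} by one diagonal factor per site. That factor is the product of $g_c^{-1}$, the diagonal matrix from the lemma, the weight $1-t$ or $t$, and at most $\ell$ values of $\nu$. Since $t\in[t_0/2,t_0]$, its diagonal entries lie in an interval $[a,a']\subset(0,\infty)$ that depends only on $d,\ell,\mu,\gamma$.

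Lemma~\ref{lem:split} therefore applies with the same $\Psi,a,a',N$ for all $G$ and $p$. It yields a splitting of each $\tilde q_t$ in one orbit, and this splitting is a $\gamma$-lift of $p$.
\end{proof}

\begin{corollary}[Orientation Is Invisible]
\label{cor:skeleton}
Let $H$ have maximum degree at most $\Delta$. One orbit, with alphabet size $D(d,\Delta,\mu,\gamma)$, contains a $\gamma$-lift of every faithful Bayesian network on $[d]^m$ that has skeleton $H$ and table entries at least $\mu$.
\end{corollary}

\begin{proof}
Every acyclic orientation of $H$ fits $(H,\varnothing)$.
\end{proof}

\begin{corollary}[One Common Cause Hides the Whole Graph]
\label{cor:hub}
For every $m$, one orbit contains a positive faithful distribution for \textbf{every} DAG on $[m]$ in which site $1$ is a parent of all other sites.
\end{corollary}

\begin{proof}
Let $H$ be the star centered at $1$, and let $\mathcal T$ contain all triples $(1;i,j)$. Such a triple has type (P) if $i,j$ are adjacent and type (F) otherwise. Choose a positive faithful binary distribution for each DAG by Meek's theorem, and let $\mu$ be the least of their table entries.
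\end{proof}

\section{Exact Recovery}
\label{sec:exact}

\subsection{Lower Bound: Edges That Are Not Bare Can Be Hidden}

\begin{theorem}[Lower Bound]
\label{th:lower}
Let $p$ be any positive distribution on $[d]^m$ that is faithful to $G$. Let $e\in\Em(G)$ be an edge that is not bare, and let $\gamma>0$. Then some $\gamma$-lift $q$ of $p$ has an admissible twin $q'$ whose moral graph does not contain $e$.
\end{theorem}

\begin{proof}
Write $e=\{i,j\}$. By Theorem~\ref{th:orbit} and Meek's theorem, it suffices to find a design that is fitted by $G$ and by some $G'$ with $e\notin\Em(G')$. Fix an ordering of the sites that ends with $i,j$. If a graph not containing $e$ is oriented along this ordering, then $i$ and $j$ are nonadjacent and childless, so $e$ is not a moral edge.

\emph{Case 1: $i,j$ are nonadjacent in $G$.} Let $H$ be the skeleton of $G$, let $\mathcal T=\varnothing$, and let $G'$ be $H$ oriented along the ordering.

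\emph{Case 2: $i,j$ are adjacent, say $i\to j$.} If $j$ has a second parent, call it $k$. Otherwise $\pa(j)=\{i\}$, and since $e$ is not bare, $i$ and $j$ have a common child $k$. Let $H$ be the skeleton of $G$ with $e$ removed, and let $\mathcal T=\{(k;i,j)\}$. Then $G$ fits, with type (P) or (P$'$) respectively. In both cases $\{k,j\}\in H$. Let $G'$ be $H\cup\{\{k,i\}\}$ oriented along the ordering. It contains $k\to i$ and $k\to j$, and only the first of these can lie outside $H$. So $G'$ fits with type (F).
\end{proof}

\subsection{Upper Bound: Bare Edges Are Always Visible}

Write $p(x,z,v)$ for the probability that $V_i=x$, $V_j=z$, and the other variables equal $v$. Define the tensor of summed minors
\begin{equation}
\label{eq:gamma}
\Gamma_{ij}(x,z,x',z')=\sum_v\bigl[p(x,z,v)\,p(x',z',v)-p(x,z',v)\,p(x',z,v)\bigr].
\end{equation}
This is the difference between a two-site reduction of $pp^\top$ and its partial transpose. For binary variables it is the quantity that measures entanglement over the reals in \cite{caves}. It also resembles the numerator of the Mantel--Haenszel statistic \cite{mantel}, without the stratum weights.

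\begin{theorem}[Upper Bound]
\label{th:upper}
The estimator $\hat E(p)=\{\{i,j\}:\Gamma_{ij}\ne0\}$ is basis-free and sound. If $p$ is positive and faithful to $G$, then $\hat E(p)$ contains every bare edge of $G$. Moreover, $\hat E(p)=\Em(G)$ for almost every choice of tables for $G$.
\end{theorem}

\begin{proof}
\emph{Invariance.} Orthogonal maps at the other sites preserve both sums over $v$. The maps $O_i$ and $O_j$ act on $\Gamma_{ij}$ as $O_i\otimes O_j\otimes O_i\otimes O_j$. So twins have the same value of $\|\Gamma_{ij}\|_2$.

\emph{Soundness.} If $\{i,j\}$ is not moral, each matrix $p(\cdot,\cdot,v)$ has rank one, and every summand vanishes.

\emph{Bare edges.} If $i\to j$ is bare, then $P_j$ is the only table that involves both variables. Hence $p(x,z,v)=P_j(z\mid x)f_v(x)g_v(z)$ with $f_v,g_v$ positive, and
\[
\Gamma_{ij}(x,z,x',z')=\bigl[P_j(z\mid x)P_j(z'\mid x')-P_j(z'\mid x)P_j(z\mid x')\bigr]\sum_vf_v(x)f_v(x')g_v(z)g_v(z').
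\]
By faithfulness the stochastic matrix $P_j$ has two different columns, so one of its $2\times2$ minors is nonzero.

\emph{Generic tables.} The entries of $\Gamma_{ij}$ are polynomials in the tables. So it suffices to find, for each moral edge, one choice of tables with $\Gamma_{ij}\ne0$, not necessarily positive. For an arrow $i\to j$, let $P_j$ depend nontrivially on $V_i$ alone and let all other tables be uniform. The last display then applies. For co-parents $i,j$ of $c$, let $V_c=1$ if $V_i=V_j=1$ and $V_c=2$ otherwise, with all other tables uniform. At $(x,z,x',z')=(1,1,2,2)$, the first product in \eqref{eq:gamma} always vanishes and the second is sometimes positive.
\end{proof}

\begin{theorem}[Exact Recovery Limit]
\label{th:exact}
Let $G$ be a DAG and let $e\in\Em(G)$. There is a sound basis-free estimator that reports $e$ on every positive distribution faithful to $G$ if and only if $e$ is bare. There is one that reports all of $\Em(G)$ on every such distribution if and only if no site of $G$ has more than one parent.
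\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} handles all bare edges at once. If $e$ is not bare, take $q,q'$ from Theorem~\ref{th:lower}. A sound estimator omits $e$ on $q'$, and if it is basis-free it also omits $e$ on $q$. Finally, all moral edges are bare exactly when all families have at most two members.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:invariance}, every objective \eqref{eq:objective} has the same optimal bonds and the same optimal reconstruction errors on $q$ and $q'$. So no bond dimension, Tucker constraint, weight decay, or value of $\beta$ yields the moral graph on both. In particular, the exact-recovery statement of \cite{troyano} cannot be made unconditional by these means.
\end{remark}

\subsection{What Twins Must Share}

The moral graphs in Corollary~\ref{cor:hub} all contain a common star. Some overlap is unavoidable. The proof uses the purity inequality for separable states \cite{horodecki}, which positivity makes strict.

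\begin{proposition}[One Common Neighbor]
\label{prop:neighbor}
Let $p,p'$ be admissible twins. If site $i$ has a moral neighbor under $p$, then some site is a moral neighbor of $i$ under both $p$ and $p'$.
\end{proposition}

\begin{proof}
For $X\subseteq[m]$, let $M_X$ be the flattening of $p$ with rows indexed by the states of $X$, and put $\pi(X)=\|M_XM_X^\top\|_F^2$. This number is the same for twins, and it is the same for $X$ and its complement.

Suppose that $X$ contains neither $i$ nor any moral neighbor of $i$. For each configuration $v$ of the sites outside $X\cup\{i\}$, the corresponding slice of $p$ is $f_v\otimes g_v$, where $f_v$ is a positive unit vector at $i$ and $g_v$ is positive. Hence
\begin{equation}
\label{eq:purity}
\pi(X\cup\{i\})=\sum_{v,v'}\langle f_v,f_{v'}\rangle^2\langle g_v,g_{v'}\rangle^2\le\sum_{v,v'}\langle g_v,g_{v'}\rangle^2=\pi(X).
\end{equation}
Equality forces all $f_v$ to coincide, in which case $V_i$ is independent of the other variables.

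Let $Y\ne\varnothing$ be the moral neighborhood of $i$ under $p$, and let $X$ be the complement of $Y\cup\{i\}$. Then \eqref{eq:purity} is strict, and passing to complements gives $\pi(Y)<\pi(Y\cup\{i\})$. If $Y$ contained no neighbor of $i$ under $p'$, then \eqref{eq:purity} for $p'$ and $Y$ would give the opposite inequality.
\end{proof}

One common neighbor is all that is forced, however large the degrees are. In Corollary~\ref{cor:hub}, arrange the sites other than $1$ in a square array. Put complete DAGs on the rows for one network and on the columns for another. The two neighborhoods of each array site then meet only in site $1$.

\section{Approximate Recovery}
\label{sec:approx}

Giving up soundness and tolerating a fixed fraction of errors does not remove the obstruction. An \emph{error} is a moral edge that is omitted or a non-moral pair that is reported.

\begin{theorem}[Number of Errors]
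\label{th:errors}
For every $\Delta\ge2$ there are $D$ and $\delta>0$ with the following property. Let $H$ be any $\Delta$-regular graph of girth at least five. For every basis-free estimator, even one that depends on $H$, there are an acyclic orientation $G$ of $H$ and a positive distribution $q$ on $[D]^m$, faithful to $G$ and with $\delta_{\min}(q)\ge\delta$, on which the expected number of errors is at least
\[
\frac{\Delta-1}{\Delta+2}\,|\Em(G)| .
\]
\end{theorem}

\begin{proof}
For each acyclic orientation, take binary variables that equal $1$ with probability $2/3$ if all their parents equal $1$, and with probability $1/3$ otherwise. By the girth condition, each moral edge lies in exactly one family. With probability at least $3^{-\Delta}$, the other members of that family all equal $1$. On this event, the conditional law of the pair given all other sites has odds ratio $2$ or $4$, and its entries are bounded below in terms of $\Delta$. So $I_{ij}\ge3\delta$ on all moral edges, for some $\delta=\delta(\Delta)>0$.

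A small perturbation of the tables makes the distribution faithful, with table entries at least $1/4$ and $\delta_{\min}\ge2\delta$. Corollary~\ref{cor:skeleton} with $\gamma=\delta$ gives pairwise twin lifts $q_G$.

Now orient $H$ along a uniformly random ordering of the sites. The output of the estimator on $q_G$ is independent of $G$. There are $m\Delta(\Delta-1)/2$ pairs at distance two in $H$. Each is moral exactly when its unique middle site comes last of the three, which has probability $1/3$. Each such pair therefore causes an error with probability at least $1/3$, and the average number of errors is at least $m\Delta(\Delta-1)/6$. The average of $|\Em(G)|$ is $m\Delta/2+m\Delta(\Delta-1)/6=m\Delta(\Delta+2)/6$. The claim thus holds for some $G$.
\end{proof}

The average error bound in this proof is attained by ignoring the input and returning $H$.

By Theorem~\ref{th:upper}, the distributions $q$ of Theorem~\ref{th:lower} lie in a null set of tables. Once a threshold is used, however, a missed edge is missed on an open set.

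\begin{corollary}[Thresholds]
\label{cor:threshold}
Let $e,q,q'$ be as in Theorem~\ref{th:lower}. Let $f$ be an upper semicontinuous score that takes equal values on twins, and report $e$ when $f\ge\tau$. Then either $e$ is wrongly reported on $q'$, or $e$ is missed for all tables of $G$ in a neighborhood of those of $q$.
\end{corollary}

\begin{proof}
If $f(q')<\tau$, then $q$ lies in the open set $\{f<\tau\}$.
\end{proof}

For example, add weight decay on the local tensors to the objective of \cite{troyano}, and let $f$ be the largest nuclear norm of $C_e$ over all minimizers. Along a convergent sequence of inputs, minimizers stay bounded and accumulate only at minimizers for the limit. So $f$ is upper semicontinuous.

\section{Binary Examples}
\label{sec:binary}

Large alphabets are not needed for recovery to fail. Call a DAG \emph{two-layer} if its sites are divided into roots and sinks, with every arrow going from a root to a sink. Let $\chi(0)=1/\sqrt2$ and $\chi(1)=1-1/\sqrt2$. Let $p_G$ be the binary distribution in which each variable is the parity of its parents plus independent noise of law $\chi$.

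\begin{theorem}[Binary Twins]
\label{th:binary}
Let $G$ be two-layer, and let $G^{\mathrm{op}}$ be obtained by reversing all its arrows. Then $p_G$ and $p_{G^{\mathrm{op}}}$ are positive twins, faithful to $G$ and $G^{\mathrm{op}}$ respectively.
\end{theorem}

\begin{proof}
Positivity is clear, and faithfulness is proved in Appendix~\ref{app:faithful}. Let $M$ be the sink-by-root incidence matrix over $\mathbb F_2$, and extend $\chi$ multiplicatively to vectors. Then $p_G(x,y)=\chi(x)\chi(y\oplus Mx)$. The $2\times2$ Hadamard matrix satisfies $W\chi=\chi$. Substituting $y=Mx\oplus n$ gives
\begin{align*}
(W^{\otimes m}p_G)(x',y')
&=2^{-m/2}\sum_{x,n}(-1)^{(x'\oplus M^\top y')\cdot x+y'\cdot n}\chi(x)\chi(n)\\
&=\chi(x'\oplus M^\top y')\,\chi(y')=p_{G^{\mathrm{op}}}(x',y').\qedhere
\end{align*}
\end{proof}

For $m=3$ this makes a collider and a fork twins. These are two of the four test structures in \cite{troyano}. With one sink and $m-1$ roots, the two moral graphs are the complete graph and a star. Every basis-free estimator therefore makes at least $\frac12\binom{m-1}{2}$ expected errors on one of two explicit binary inputs. Deciding each pair by a fair coin makes $\frac12\binom m2$.

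\section{Limitations and Discussion}
\label{sec:discussion}

\paragraph{Scope.}
The lower bounds concern basis-free estimators only. They do not cover likelihood losses, nonnegative or copy-tensor cores, or direct computation of $I^p_{ij}$, all of which use the basis of states. Nor do they constrain where a coordinatewise optimizer such as Adam happens to stop, so they do not conflict with the experiments in \cite{troyano}.

\paragraph{Alphabet size.}
We have not optimized $D$. The proof relies on rare states that carry much of the Euclidean norm, and it makes $D$ large. Theorem~\ref{th:exact} quantifies over all finite alphabets. For binary variables we prove the lower bound only for the co-parent edges of two-layer networks.

\paragraph{Faithfulness and genericity.}
Almost all tables are faithful, and the two conditions are often used interchangeably. Here they lead to different answers. Generic tables allow basis-free recovery of the whole moral graph, whereas faithfulness guarantees only the bare edges.

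\paragraph{Relation to existing work.}
Rerouting \cite{troyano,caro} gives several networks for one tensor, and a penalty may still prefer the right one. Our obstruction has the opposite form: one optimization problem serves several distributions with different correct answers. The ambiguities of \cite{bresler,katiyar} are the closest in spirit, but they come from noisy channels, which are not isometries. Evans \cite{evans} gives a different obstruction to lasso-type selection, based on the local geometry of statistical models. The Fourier identity in Theorem~\ref{th:binary} is the known duality of \cite{mao,forney}. What we add there is the normalization that makes both sides probability distributions, and the proof that both are faithful. The faithfulness step of Theorem~\ref{th:orbit} adapts the polynomial argument of \cite{meek}.

\section{Conclusions}
\label{sec:conclusions}

Under faithfulness and positivity, a sound basis-free method can guarantee the bare edges of a moral graph and no others. It can be unable to distinguish any two orientations of a skeleton and, in the presence of one observed common cause, any two DAGs on the remaining variables. A tensor network method with a general recovery guarantee must therefore use the basis of states somewhere in its loss, architecture, or readout.

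Two questions remain open. One is whether Theorem~\ref{th:exact} holds for a fixed alphabet size. The other is whether Proposition~\ref{prop:neighbor} extends to show that the common edges of twins with connected moral graphs form a connected spanning graph.

\appendix

\section{Faithfulness of the Binary Examples}
\label{app:faithful}

The distribution $p_G$ factorizes over $G$. So it suffices to show that two distinct sites $i,j\notin Z$ that are d-connected given $Z$ are dependent given $Z$. We condition on all variables in $Z$ being zero and use the duplication argument of Ginibre \cite{ginibre}, keeping track of strictness.

Let $R$ be the set of roots outside $Z$, and let $U$ consist of $R$ and the sinks in $Z$. Put $F_l=\{l\}$ for $l\in R$, and $F_c=\pa(c)\setminus Z$ for each sink $c$. Write $\sigma_l=(-1)^{V_l}$ and $\sigma_F=\prod_{l\in F}\sigma_l$. Since $\chi(0)>\chi(1)$, the conditional law of $\sigma\in\{\pm1\}^R$ is $\mathcal Z^{-1}\exp(\kappa\sum_{v\in U}\sigma_{F_v})$ for some $\kappa>0$. The noises at sinks outside $Z$ remain independent, and their signs have positive mean. So the conditional covariance of $(-1)^{V_i}$ and $(-1)^{V_j}$ is a positive multiple of $\operatorname{Cov}(\sigma_{F_i},\sigma_{F_j})$.

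Write an independent copy of $\sigma$ as the coordinatewise product $\sigma\tau$. Then
\[
\mathcal Z^2\operatorname{Cov}(\sigma_{F_i},\sigma_{F_j})
=\sum_\tau(1-\tau_{F_j})\sum_\sigma\sigma_{F_i}\sigma_{F_j}
\prod_{v\in U:\ \tau_{F_v}=1}\bigl(\cosh2\kappa+\sigma_{F_v}\sinh2\kappa\bigr).
\]
After the product is expanded, every monomial has a nonnegative coefficient and a nonnegative sum over $\sigma$. It remains to find one positive contribution.

On an active trail from $i$ to $j$, all roots lie outside $Z$ and all interior sinks lie in $Z$. So there is a sequence $l_0,\dots,l_n$ in $R$, with $n\ge0$, such that $l_0\in F_i$, $l_n\in F_j$, and $l_{k-1},l_k\in F_{c_k}$ for some sinks $c_1,\dots,c_n\in Z$. Choose a shortest such sequence and let $L$ be its set of terms. By minimality the terms are distinct, and
\[
F_i\cap L=\{l_0\},\qquad F_j\cap L=\{l_n\},\qquad F_{c_k}\cap L=\{l_{k-1},l_k\}.
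\]

Let $\tau$ equal $-1$ exactly on $L$. Then $1-\tau_{F_j}=2$, and the product contains the factors of all the $c_k$ and of all roots in $R\setminus L$. In $\sigma_{F_i}\sigma_{F_j}\prod_k\sigma_{F_{c_k}}$, each spin of $L$ occurs exactly twice. Any remaining spins lie in $R\setminus L$ and can be cancelled by their own factors. The expansion therefore contains the constant monomial with a positive coefficient, and the covariance is positive. \qed

\end{document}
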